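# The Optimal Remainder of Instance-Optimal Regret in Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Ma (2023) showed that, under three regularity conditions, one algorithm has regret at most $\mathcal C(f)\ln n+o(\ln n)$ on every instance $f$ of a problem with finitely many decisions. We determine how far the $o(\ln n)$ term can be reduced. It has two parts. The first comes from the limit that defines $\mathcal C(f)$. It is unavoidable and can be arbitrarily close to $\ln n$, even for two-armed Bernoulli bandits. The second is the cost of testing against many alternatives at once, and has order $(\ln n)^{1/2}$ under their conditions. Without a lower bound on the densities, it rises to $(\ln n)^{2/3}$ for log-likelihood ratios of bounded variance. For classes of metric entropy $\epsilon^{-p}$, these two rates become $(\ln n)^{\max\{1/2,\,p/(p+2)\}}$ and $\ln n/\ln\ln n$. All four exponents are exact. The lower bounds hold at one fixed instance against every algorithm with polylogarithmic regret, and a new algorithm attains them. For $p>2$, the log-likelihood ratio test cannot attain the optimal rate.

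## 1 Introduction

The theory of instance-optimal regret, which begins with Lai and Robbins (1985) and Graves and Lai (1997), identifies the best coefficient of $\ln n$ on each instance. For general interactive decision making, the Test-to-Commit algorithm (T2C) of Dong and Ma (2023) attains the coefficient $\mathcal C(f)=\lim_{t\to\infty}\mathcal C(f,t)$. Here $\mathcal C(f,t)$ is the value of a linear program for testing $f$, with variables capped at $t$.

T2C approaches this limit slowly. It uses the cap $(\ln\ln n)^{1/4}$ and pads every decision with $\ln n/(\ln\ln n)^{1/4}$ extra plays. Its authors list the lower-order terms among their open questions. It is natural to blame the tuning: the test uses about $\ln n$ observations, so the central limit theorem suggests a remainder of $\sqrt{\ln n}$.

We show that this guess can fail in two independent ways, and we find the correct rates. Write $L=\ln n$. The best general bound has the form

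$$
\mathrm{Reg}_{f,n}\le \mathcal C(f)L+O(\Gamma_f(n))+\tilde O(r(L)),
\qquad
\Gamma_f(n)=\int_1^n\min\{1,\mathcal C(f,t)-\mathcal C(f)\}\,\frac{dt}{t}.
$$

The term $\Gamma_f$ cannot be removed (Theorem 3.2). Consequently, no fixed function that is $o(\ln n)$ can serve as the remainder in the theorem of Dong and Ma.

The term $r(L)$ depends on which of their conditions are kept. In the table, $c_1\ge1$ is the exponent in their Rényi condition.

| Class | Densities bounded below | Rényi condition, bounded KL |
|---|---|---|
| finite | $L^{1/2}$ | $L^{c_1/(c_1+1)}$ |
| entropy $\ln(1/\epsilon)$ | $L^{1/2}$ | $L^{2c_1/(2c_1+1)}$ |
| entropy $\epsilon^{-p}$ | $L^{\max\{1/2,\,p/(p+2)\}}$ | $L/(\ln L)^{1/c_1}$ |

Each entry is attained on every class of its type (Theorem 3.3). Its exponent cannot be improved on some class with two decisions (Theorem 3.1). In the last entry, coming within a factor $1+\epsilon$ of the leading term can require a horizon doubly exponential in $1/\epsilon$.

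The upper bound also extends the first-order theorem. It needs only one of the two column assumptions, and it covers nonparametric classes.

### 1.1 Additional Related Works

**Lower-order terms.** In standard unstructured bandits the second-order term lives on the scale $\ln\ln n$ (Honda and Takemura, 2015; Garivier et al., 2019). For contextual linear bandits, Tirinzoni et al. (2020) obtain the remainder $\tilde O(L^{3/4})$.

The closest general result is that of Wagenmaker and Foster (2023). They attain $1+\epsilon$ times the leading term, with explicit additive terms that depend on $\epsilon$. Their lower bounds concern the worst-case time needed to learn an optimal allocation. Our Theorem 3.1 holds even when that allocation is known.

Ramdas (2026) characterizes when the leading constant is attainable in unstructured bandits and gives a class where it is not. In all our examples it is attainable.

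**Testing and estimation.** Square-root terms caused by finitely many tied alternatives are classical in sequential testing (Dragalin et al., 2000), and our $L^{1/2}$ lower bound is that phenomenon. Mixing over signs is a standard device in nonparametric testing. Theorem 3.2 follows the pattern of the slow-rate theorem of Devroye (1982).

Our test uses the reverse information projection (Li, 1999; Grünwald et al., 2024), the Le Cam–Birgé idea of testing against small convex sets, and the density floor of Dong and Ma. The screening step uses the sets of Yatracos (1985). Testing against a slowly growing subclass also appears in Ramdas (2026). The failure of likelihood ratios for $p>2$ parallels that of minimum contrast estimators (Birgé and Massart, 1993).

## 2 Setup and Notations

**Additional notations.** Throughout, $L=\ln n$. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ may depend on the class and the true instance. The notation $\tilde O(r(L))$ hides powers of $\ln(L/r(L))$.

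**Interactive decision making problems.** There is a finite set $\Pi$ of decisions and a known reward function of the observation, with values in $[0,R_{\max}]$. An instance $f\in\mathcal F$ assigns to each $\pi$ an observation law with bounded density $f[\pi]$. Densities are taken with respect to a finite measure $\nu$, which we scale to have mass one.

Each instance has a unique optimal decision $\pi^\star(f)$ and gaps $\Delta(f,\pi)$. The regret is $\mathrm{Reg}_{f,n}=\mathbb E_f\sum_{t\le n}\Delta(f,\pi_t)$. Algorithms know $\mathcal F$ and $n$ and may randomize. Define

$$
\mathcal C(f,t)=\inf_{w\in[0,t]^\Pi}\Big\{\sum_\pi w_\pi\Delta(f,\pi):\ \sum_\pi w_\pi D_{\rm KL}(f[\pi]\|g[\pi])\ge1\ \text{ whenever }\pi^\star(g)\ne\pi^\star(f)\Big\}.
$$

This is nonincreasing in $t$ and finite for large $t$ (Dong and Ma, Lemma 3.1). Hence $\Gamma_f(n)=o(L)$.

Let $H(\epsilon)$ be the logarithm of the covering number of $\mathcal F$ in the metric $d(f,g)=\sup_{\pi,o}|f[\pi](o)-g[\pi](o)|$. It will always be finite, so all densities are at most some $B\ge1$.

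**Regularity conditions.** Theorem 5.2 of Dong and Ma assumes the following.

1. For $\epsilon\le1$ and $a>0$, the Rényi divergence between $f[\pi]$ and $g[\pi]$ satisfies $D_{1-\lambda}\ge\min\{D_{\rm KL}-\epsilon,a\}$ whenever $\lambda\le\iota(f)\epsilon^{c_1}\min\{1/a,c_2\}^{c_3}$.
2. $H(\epsilon)=O(\ln(e/\epsilon))$.
3. The densities of the true instance are bounded below on their supports. Their sup-distance to other densities is controlled by a power of the KL divergence.

We use either of two conditions in place of the first and third.

**Condition P.** Every $f$ has a constant $b_f$ such that its densities take values in $\{0\}\cup[1/b_f,\infty)$.

**Condition T($\alpha$), for $\alpha>1$.** Every $f$ has a constant $A_f$ such that, for all $g$, $\pi$ and $u>0$,
$$\Pr_{o\sim f[\pi]}\Big(\ln\frac{f[\pi](o)}{g[\pi](o)}>u\Big)\le A_fu^{-\alpha}.$$

Condition P is the first half of Condition 3, imposed at every instance. Condition T is a tail form of Condition 1, as the next lemma shows. Its proof is in Appendix D.

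**Lemma 2.1.** *If $\sup_{g,\pi}D_{\rm KL}(f[\pi]\|g[\pi])<\infty$ for each $f$, then Condition 1 with $c_1\ge1$ implies T($1+1/c_1$). Conversely, T($\alpha$) with $\alpha<2$ implies Condition 1 with $c_1=1/(\alpha-1)$. Uniformly bounded second moments of the log-likelihood ratios imply it with $c_1=1$.*

**Polylogarithmic algorithms.** An algorithm is *polylogarithmic* if each $g\in\mathcal F$ has a $k$ such that $\mathrm{Reg}_{g,n}\le(\ln n)^k$ for all $n\ge k$. No uniformity in $g$ is required, so every instance-optimal algorithm qualifies. Mere consistency is too weak for studying remainders, because it allows a test to lower its threshold from $L$ to $L-o(L)$.

## 3 Main Results

We distinguish four regimes and define the rate $r(m)$ in each.

| | Condition P | Condition T($\alpha$) |
|---|---|---|
| $H(\epsilon)=O(\ln^q(e/\epsilon))$, $q\ge0$ | $m^{1/2}$ | $m^{\max\{1/2,\ (q+1)/(q+\alpha)\}}$ |
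| $H(\epsilon)=O(\epsilon^{-p})$, $p>0$ | $m^{\max\{1/2,\ p/(p+2)\}}$ | $m/(\ln m)^{\alpha-1}$ |

Finite classes have $q=0$, and Condition 2 is $q=1$. We call the bottom-right regime the *slow regime*.

### 3.1 Regret Lower Bounds

**Theorem 3.1.** *Fix any regime and any values of its parameters. There are a two-decision class in that regime with $\sup_{g,n}\Gamma_g(n)<\infty$, an instance $f$, and $c>0$ such that every polylogarithmic algorithm satisfies*
$$\mathrm{Reg}_{f,n}\ge\mathcal C(f)L+c\,r(L)\qquad\text{for all large }n.$$
*Under Condition P with $p>2$, the last term is $c\,r(L/\ln^2L)$. Under Condition T, the constants $A_g$ of the class are uniformly bounded.*

The instance $f$ is fixed before the algorithm, so the bound also applies to algorithms designed for $f$.

Under Condition 2, the exponent is $1/2$ exactly when $\alpha\ge3$. Appendix A.1 also gives a class that satisfies Condition 1 with $c_1=1$, Condition 2, and Condition 3 at $f$, and whose remainder at $f$ is at least $L^{2/3-o(1)}$.

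The second lower bound concerns the cap.

**Theorem 3.2.** *Let $\varepsilon:[1,\infty)\to(0,1]$ be nonincreasing, with $\varepsilon(n)\to0$ and $\varepsilon(n)L/\ln L\to\infty$. There is a compact class of two-armed Bernoulli bandits, satisfying Conditions 1–3 at every instance, with the following properties.*

*(a) $\mathcal C(f,t)-\mathcal C(f)\le\varepsilon(t)$ for all $f$ and all $t\ge4$.*

*(b) Every polylogarithmic algorithm has an instance $f$ with $\mathrm{Reg}_{f,n}\ge\mathcal C(f)L+\varepsilon(n)L/5$ for infinitely many $n$.*

The function $\varepsilon$ may vanish arbitrarily slowly. If $\varepsilon(t)(\ln t)^a$ is eventually nondecreasing for some $a<1$, then (a) gives $\Gamma_f(n)=O(\varepsilon(n)L)$. In that case the excess in (b) is at least a constant times $\Gamma_f(n)$.

### 3.2 An Algorithm with the Optimal Remainder

Outside the slow regime, put $a_n=\ln^5L$. In the slow regime, let $a_n\le\ln\ln L$ be any sequence tending to infinity; if $\sup_fA_f<\infty$, a large constant also works.

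**Theorem 3.3.** *In each regime, Algorithm 1 satisfies, for every $f\in\mathcal F$,*
$$\mathrm{Reg}_{f,n}\le\mathcal C(f)L+O\big(\Gamma_f(n)+a_nr(L)\big).$$

In particular, Conditions 1–3 at every instance give the remainder $O(\Gamma_f(n))+\tilde O(\sqrt{\ln n})$.

**Working class.** Under Condition T, let $\mathcal G=\mathcal F$.

Under Condition P, let $\mathcal F_b=\{g:b_g\le b\}$. Two members of $\mathcal F_b$ at distance less than $1/b$ have the same supports, so at most $e^{H(1/(3b))}$ support patterns occur. Let $s(b)$ be the least positive value of $\nu(S\setminus S')$ over these supports, or $1$ if there is none. Let $b_n$ be the largest integer $b\le\ln L$ with $s(b)\ge1/\ln L$, and put $\mathcal G=\mathcal F_{b_n}$. Since $b_n\to\infty$, each instance belongs to $\mathcal G$ for large $n$.

**Schedule.** Put $K=|\Pi|-1\ge1$ and $m_0=\lceil\sqrt L\rceil$. Let $L_0,\dots,L_{i^*}=L$ be a doubling sequence with $L_0\in[L^{1/3},2L^{1/3})$, and put $L_{-1}=0$. Let $\eta_i=e^{-L_i/(8p+16)}$, taking $p=2$ in the first row of the table. The test statistic $Z^{w,m}_t$, which depends on a set $\Lambda$ of alternatives, is defined in Section 4.3.

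**Algorithm 1.**

**Step 1: Initialization.** Play each decision $m_0$ times, and let $\hat\pi$ have the best average reward. Set $\Lambda=\{g\in\mathcal G:\pi^\star(g)\ne\hat\pi\}$. Under Condition P, delete every $g$ that gives density zero to one of these observations.

**Step 2: Identification.** Run epochs $i=0,\dots,i^*$, each in two parts.

*Screening.* Play $\hat\pi$ for $\lceil e^{L_i/4}\rceil$ rounds. Consider the sets $\{o:h[\hat\pi](o)>h'[\hat\pi](o)\}$, for $h,h'$ in a smallest $\eta_i$-net of $\mathcal G$. Delete $g$ from $\Lambda$ if the probability of one of these sets under $g[\hat\pi]$ differs from its empirical frequency by more than $\eta_i$. If $\Lambda$ becomes empty, go to Step 3.

*Testing.* Let $W$ be the set of distributions on $\Pi\setminus\{\hat\pi\}$ whose entries are multiples of $1/\lceil L\rceil$. Run phases $m=m_0,2m_0,4m_0,\dots$, and abort if $m>L^2$. A phase has four steps.

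1. For each $\pi\ne\hat\pi$, choose a member of $W$ with the largest $\pi$-th entry. Let $\bar w$ be the average of these $K$ members.
2. Play $m$ independent draws from $\bar w$ and track $Z^{\bar w,m}_t$. The *evidence* of the epoch is this statistic plus the final statistics of its earlier phases. End the epoch as soon as the evidence reaches $L_i-L_{i-1}$.
3. For each $w\in W$, form a subsample by keeping a round with decision $\pi$ with probability $w_\pi/(K\bar w_\pi)$. Use the first $m'=\lfloor m/(2K)\rfloor$ kept rounds, and abort if there are fewer. Set $\hat I(w)=Z^{w,m}_{m'}/m'$. Let $\hat\Delta(w)$ be the average screening reward minus the average subsample reward.
4. Put $\epsilon_m=a_nr(m)/m'$. Delete every $w\in W$ for which some $w'\in W$ satisfies
$$(\hat I(w)+\epsilon_m)(\hat\Delta(w')+\epsilon_m)<(\hat I(w')-\epsilon_m)_+(\hat\Delta(w)-\epsilon_m)_+.$$

**Step 3: Exploitation.** After an abort, run UCB afresh on the remaining rounds. Otherwise play $\hat\pi$ in all of them.

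The change of test is necessary. T2C accepts $f$ when $\sum_t\ln\frac{f[\pi_t](o_t)}{g[\pi_t](o_t)}\ge L$ for every $g$ with $\pi^\star(g)\ne\pi^\star(f)$.

**Proposition 3.4.** *Take the class and instance $f$ of Theorem 3.1 for Condition P and $p>2$. There is $c>0$ such that, with probability tending to one under $f$, this test does not accept $f$ before the accumulated gaps exceed $\mathcal C(f)L+c(L/\ln^2L)^{1-1/p}$. This holds however the decisions are chosen.*

Note that $1-1/p>p/(p+2)$ for $p>2$.

## 4 Proof Sketches of the Main Results

### 4.1 Proof Sketch of the Lower Bounds

For Theorem 3.1, observations come in pairs that are equally likely under $f$. An alternative tilts each pair in a direction of its choice. All alternatives have the same KL divergence from $f$, so the linear program sees a single constraint.

A finite sample, however, is unbalanced on many pairs, and some alternatives fit these imbalances. Rejecting them takes extra observations. Under Condition T, a pair can carry a tilt of size $u$ while the alternative densities there are below $e^{-u}$. Large tilts therefore cost little entropy.

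For Theorem 3.2, we place a harder alternative at distance about $n^{-1/2}$ on the optimal arm, for infinitely many $n$. Both proofs are in Appendix A.

### 4.2 Proof Sketch of Theorem 3.3

Evidence $L_{i-1}$ makes it safe to play $\hat\pi$ exponentially many times in $L_i$. After screening, evidence costs about $\mathcal C(f,e^{cL_i})$ per unit. Summing over epochs gives $\mathcal C(f)L+O(\Gamma_f(n))$.

Within an epoch, the algorithm mixes only allocations that are nearly optimal. Its data serve both to test and to compare allocations, so a phase of length $m$ wastes only $O(a_nr(m))$ regret. The proof is in Appendix B.

### 4.3 The Locally Convexified Test

Fix a distribution $w$ on decisions, a nonempty $\Lambda\subseteq\mathcal G$, and $m\in[\sqrt L,L^2]$. View each instance as a density of $z=(\pi,o)$ with respect to $w\otimes\nu$. Choose a resolution $\delta$ and a floor $\beta$ as follows.

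- Under Condition P we may assume $p\ge2$, since this does not change $r$. Take $\delta=2^{-J}\asymp m^{-1/(p+2)}$ and $\beta=\delta^2$.
- Under Condition T, take $\beta=e^{-u}$ and $\delta=\beta^2$. Here $u=2^J$ is the largest power of two not exceeding $m^{1/(q+\alpha)}$ in the first row, or $(\ln m)/(8p)$ in the second.

Let $\mathcal H$ be a smallest $\delta$-net of $\mathcal G$. For $h'\in\mathcal H$, let $Q_{h'}$ be the closed convex hull of $\{g+\beta:g\in\Lambda,\ d(g,h')\le\delta\}$. We ignore empty hulls. Each hull is compact in the sup norm, since it is generated by a totally bounded set.

For $h\in\mathcal H$, put $\tilde h=(h+\beta)/(1+\beta)$, and let $\bar g_{h,h'}$ maximize $\int\tilde h\ln\bar g$ over $\bar g\in Q_{h'}$. Define

$$
\phi_{h,h'}=\ln\frac{\tilde h}{\bar g_{h,h'}},\qquad
Z^{w,m}_t=\max_{h}\min_{h'}\sum_{s\le t}\phi_{h,h'}(z_s)-\ln|\mathcal H|.
$$

Replacing a cell by an upper bracket would cause a bias linear in its diameter. Using its convex hull makes the bias quadratic.

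**Lemma 4.1.** *Fix $f\in\mathcal F$. For large $n$, the following hold for all $w$, $\Lambda$ and $m$ as above.*

*(a) If the data are i.i.d. from some $g\in\Lambda$, then $\exp(Z^{w,m}_t)$ is bounded by a nonnegative supermartingale that starts at one.*

*(b) Suppose the data are i.i.d. from $f$, and $f[\pi]\ll g[\pi]$ for all $\pi$ and all $g\in\Lambda$. Put $I(w)=\inf_{g\in\Lambda}\sum_\pi w_\pi D_{\rm KL}(f[\pi]\|g[\pi])$. With probability at least $1-e^{-\ln^2L}$,*
$$|Z^{w,m}_t-tI(w)|\le a_nr(m)\qquad\text{for all }t\le m.$$

The proof is in Appendix C.

## 5 Conclusion

We have found the exact exponents of the remainder in instance-optimal regret, in the worst case over classes with given entropy and tails. Two questions remain open.

1. What is the optimal remainder under Condition 1 when KL divergences are unbounded and Condition P fails? Our upper bound does not cover this case.
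2. Is there a complexity measure that gives the order of the remainder for each individual class and instance?

## A Proofs of the Lower Bounds

All classes here have decisions $1$ and $2$. Fix a polylogarithmic algorithm. Let $N$ count its plays of decision 2, and let $\mathbb P_g$ be the law of its history under $g$.

Suppose $\pi^\star(f)=1$. Let $\mathbb Q$ be a mixture of laws $\mathbb P_g$, where each $g$ has optimal decision 2, gap at least $1/10$, and regret at most $L^k$. The event $E=\{N\le n/2\}$ has $\mathbb Q(E)\le20L^k/n$ and $\mathbb P_f(E)\ge1-L^{O(1)}/n$. By data processing,

$$
D_{\rm KL}(\mathbb P_f\|\mathbb Q)\ge\mathbb P_f(E)\ln\frac1{\mathbb Q(E)}-\ln2\ge L-O(\ln L). \tag{1}
$$

### A.1 Proof of Theorem 3.1

**The class.** Level $j\ge1$ has a tilt $\theta_j>0$, a number $M_j$ of pairs, and a mass $P_j$, with $\sum_jP_j=3/4$. The observations are a symbol $\star$ and the triples $(j,k,s)$ with $k\le M_j$ and $s=\pm1$. Put $\nu(\star)=1/4$ and $\nu(j,k,s)=P_j/(2M_j)$. The reward is $1$ at $\star$ and $0$ elsewhere.

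In every instance, decision 1 has density $2$ at $\star$ and $2/3$ elsewhere, so its mean is $1/2$. Let $f[2]\equiv1$, which has mean $1/4$. For a sign vector $\sigma=(\sigma_{jk})$, let

$$g_\sigma[2](j,k,s)=\exp(-1-2\theta_j+s\sigma_{jk}\theta_j),$$

and put the remaining mass on $\star$. That mass does not depend on $\sigma$ and exceeds $1-3/(4e)>0.7$.

The class is $\{f\}\cup\{g_\sigma:\sigma\in\Sigma\}$, with one of the following parameter choices.

| Family | $\theta_j$ | $M_j$ | $P_j$ proportional to | Regime |
|---|---|---|---|---|
| (i), one level only | $1$ | $1$ | $1$ | all |
| (ii) | $2^j$ | $\lceil2^{qj}\rceil$ | $2^{-\alpha j}$ | T($\alpha$), first row |
| (iii) | $2^j$ | $\lceil e^{p2^j}\rceil$ | $2^{-\alpha j}$ | T($\alpha$), second row |
| (iv) | $2^{-j}$ | $\lceil2^{pj}\rceil$ | $j^{-2}$ | P, second row |

The group $\Sigma$ consists of all sign vectors, except in (ii) with $q=0$, where it consists of the two constant vectors. Let $\mu$ be its uniform measure.

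**The conditions.** Changing signs at level $j$ moves the density by at most $\min\{\theta_j,e^{-\theta_j}\}$. An $\epsilon$-net therefore only has to specify the signs at levels where this exceeds $\epsilon$. This gives the stated entropies.

All densities are at most $4$, and on level $j$ they are at least $e^{-1-3\theta_j}$. So (i) and (iv) satisfy Condition P and have bounded log-likelihood ratios. In (ii) and (iii), a log-likelihood ratio above $u\ge3$ requires a level with $3\theta_j>u-3$. These levels have probability $O(u^{-\alpha})$, uniformly over instances.

Put $\ell_0(j,k,s)=1+2\theta_j$ and $\ell_0(\star)=-\ln g_\sigma[2](\star)$. For every $\sigma$,
$$D_{\rm KL}(f[2]\|g_\sigma[2])=\mathbb E_\nu\ell_0=:I\in(0,\infty).$$
Hence $\mathcal C(f,t)=1/(4I)$ for $t\ge1/I$. By Pinsker's inequality, $\mathcal C(g_\sigma,t)=0$ for $t\ge3$. Thus $\Gamma$ is uniformly bounded.

**Change of measure.** For fixed $n$, the regret under $g_\sigma$ is continuous in $\sigma$. The sets
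$$S_k=\{\sigma:\mathrm{Reg}_{g_\sigma,n}\le(\ln n)^k\text{ for all }n\ge k\},\qquad k\ge3,$$
are therefore closed, and they increase to $\Sigma$. Choose $k$ so that $S=S_k\cap(-S_k)$ has $\mu(S)\ge1-2^{-12}$. Let $\mu_S$ be $\mu$ conditioned on $S$.

Draw the observations $o_1,o_2,\dots$ of decision 2 in advance. Then $N$ is a bounded stopping time for their filtration, enlarged by the remaining independent randomness. Let $D_{jk}(t)$ be the number of occurrences of $(j,k,+1)$ minus that of $(j,k,-1)$ among the first $t$ observations. Define

$$
\langle\sigma,D\rangle=\sum_{j,k}\sigma_{jk}\theta_jD_{jk},\qquad
\Psi(D)=\ln\int e^{\langle\sigma,D\rangle}\,d\mu_S(\sigma).
$$

For $\mathbb Q=\int\mathbb P_{g_\sigma}d\mu_S$ we have $\ln(d\mathbb P_f/d\mathbb Q)=\sum_{t\le N}\ell_0(o_t)-\Psi(D(N))$. Wald's identity and (1) give

$$
\mathrm{Reg}_{f,n}=\frac{\mathbb E_fN}{4}\ge\mathcal C(f)\big(L+\mathbb E_f\Psi(D(N))-O(\ln L)\big). \tag{2}
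$$

**Removing the stopping time.** The function $\Psi$ is convex, and it is nonnegative because $S=-S$. Also $\Psi(D(t))$ is integrable, since $\sum_jP_j\theta_j<\infty$. Under $f$ the increments of $D$ are symmetric, so $\Psi(D(t))$ is a submartingale. With $m=\lfloor L/(3I)\rfloor$,

$$
\mathbb E_f\Psi(D(N))\ge\mathbb E_f\Psi(D(N\wedge m))\ge\mathbb E_f\big[\Psi(D(m))\mathbb 1\{N\ge m\}\big]. \tag{3}
$$

Fix $\sigma\in S$. A change of measure and the strong law of large numbers show that

$$
\mathbb P_f(N<m)\le e^{L/2}\,\mathbb P_{g_\sigma}(N\le n/2)+\Pr_f\Big(\max_{t\le m}\sum_{s\le t}\ln\frac{1}{g_\sigma[2](o_s)}>\frac L2\Big)\longrightarrow0.
$$

**Removing the restriction to $S$.** Let $\Psi_0(D)=\ln\int e^{\langle\sigma,D\rangle}d\mu$. Both $\Psi_0$ and the law of $D(m)$ are invariant under $\Sigma$. So $\mathbb E_f\exp(\langle\sigma,D(m)\rangle-\Psi_0(D(m)))$ does not depend on $\sigma$, and averaging over $\mu$ shows that it equals one.

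The integral of this exponential over $\Sigma\setminus S$ thus has mean at most $2^{-12}$. By Markov's inequality, $\Psi(D(m))\ge\Psi_0(D(m))-\ln2$ except with probability $2^{-11}$.

By (2) and (3), it remains to show that $\Psi_0(D(m))$ has the claimed order with probability at least $2^{-9}$.

**Counting unbalanced pairs.** For the full sign group, $\Psi_0(D)=\sum_{j,k}\ln\cosh(\theta_jD_{jk})$. Fix a level with $mP_j\ge1$, and put $\rho=mP_j/M_j$ and $v=\min\{M_j,mP_j\}$.

We have $\mathbb ED_{jk}(m)^2=\rho$ and $\mathbb ED_{jk}(m)^4\le\rho+3\rho^2$. The Paley–Zygmund inequality and integrality give

$$\Pr\big(|D_{jk}(m)|\ge\max\{1,\sqrt\rho/2\}\big)\ge\min\{1,\rho\}/8. \tag{4}$$

Let $X$ count the pairs of level $j$ for which this event occurs. Then $\mathbb EX\ge v/8$. Since $X$ is at most $M_j$ and at most the number of observations at level $j$, we also have $\mathbb EX^2\le2v^2$. A second use of Paley–Zygmund shows that, with probability at least $2^{-9}$,

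$$\Psi_0(D(m))\ge\frac v{16}\ln\cosh\big(\theta_j\max\{1,\sqrt\rho/2\}\big).$$

We now choose the level.

- In (i), the bound is $\gtrsim\sqrt m$. This settles every case with $r(m)=\sqrt m$.
- In (ii) with $q>0$, take the largest $j$ with $M_j\le mP_j$. Then $2^{j(q+\alpha)}\asymp m$, and the bound is $\gtrsim M_j\theta_j\asymp m^{(q+1)/(q+\alpha)}$.
- In (iii), take the least $j$ with $M_j\ge m$. Then $\theta_j\asymp\ln m$, and the bound is $\gtrsim mP_j\theta_j\asymp m/(\ln m)^{\alpha-1}$.
- In (iv), take the largest $j$ with $\theta_j^2\rho\ge1$. Then $j^22^{j(p+2)}\asymp m$, and the bound is $\gtrsim M_j\asymp(m/\ln^2m)^{p/(p+2)}$.

In (ii) with $q=0$, we have $\Psi_0(D)=\ln\cosh\sum_i\theta_iD_{i1}$. Take the largest $j$ with $mP_j\ge1$. By (4), $D_{j1}(m)\ne0$ with probability at least $1/8$, and its sign is uniform given the other coordinates. So the sum has absolute value at least $\theta_j\asymp m^{1/\alpha}$ with probability at least $1/16$. ∎

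**The case $c_1=1$.** In (ii) and (iii), take $P_j\propto j^{-2}4^{-j}$. The log-likelihood ratios then have bounded second moments, so Condition 1 holds with $c_1=1$. The same choices of level give $L^{2/3}/(\ln L)^{4/3}$ in (ii) with $q=1$, and $L/(\ln L\,(\ln\ln L)^2)$ in (iii). Condition 3 holds at $f$, because its densities are at least $2/3$ and every nonzero divergence from $f$ equals $I$.

### A.2 Proof of Theorem 3.2

Write $\mathrm{kl}$ for the Bernoulli divergence. Put $d_k=\sqrt{2/n_k}$ and $e_k=\varepsilon(n_k)$, where the integers $n_k$ grow so fast that
$$d_1\le1/20,\qquad e_1\le1/4,\qquad d_{k+1}\le d_k/3,\qquad e_{k+1}\le e_k/2.$$
For $\sigma\in\{0,1\}^{\mathbb N}$, define

$$x_\sigma=\tfrac12+\sum_k\sigma_kd_k\in[0.5,0.6],\qquad c_\sigma=1+\sum_k\sigma_ke_k\in[1,1.5].$$

Let $y_\sigma\in[0.75,0.9]$ solve $\mathrm{kl}(1/4,y_\sigma)=1/c_\sigma$. The class consists of the mean vectors $f_\sigma=(x_\sigma,1/4)$ and $g_\sigma=(x_\sigma,y_\sigma)$. It is compact. Since all means lie in $[0.25,0.9]$, Conditions 1–3 hold.

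**Part (a).** By Pinsker's inequality, $\mathcal C(g_\sigma,t)=0$ for $t\ge2$. For $f_\sigma$, the alternative $g_\sigma$ forces $w_2\ge c_\sigma$.

We claim that $w=(t,\,c_\sigma+2\varepsilon(t))$ is feasible for $t\ge4$. Suppose $\sigma'$ first differs from $\sigma$ at index $k$.

- If $n_k\le t$, then $t\,\mathrm{kl}(x_\sigma,x_{\sigma'})\ge2t(d_k/2)^2\ge1$.
- If $n_k>t$, then $c_{\sigma'}\le c_\sigma+2e_k\le w_2$.

So $\mathcal C(f_\sigma)=(x_\sigma-1/4)c_\sigma$, and $\mathcal C(f_\sigma,t)$ exceeds it by at most $0.7\,\varepsilon(t)$.

**Part (b).** Give $\sigma$ the uniform measure. As in A.1, there are $k_0$ and a set $S$ of measure at least $3/4$ on which $\mathrm{Reg}_{g_\sigma,n}\le(\ln n)^{k_0}$ for all $n\ge k_0$.

Let $\sigma^{(k)}$ be $\sigma$ with bit $k$ flipped. Each event $\{\sigma_k=0,\ \sigma^{(k)}\in S\}$ has measure at least $1/4$, so some $\sigma$ belongs to infinitely many of them.

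For this $\sigma$ and such a $k$, apply (1) to $f_\sigma$ and $g_{\sigma^{(k)}}$ at horizon $n=n_k$. Arm 1 contributes $O(nd_k^2)=O(1)$ to the divergence. Hence $\mathbb E_{f_\sigma}N\ge(c_\sigma+e_k)L-O(\ln L)$. Multiplying by the gap $x_\sigma-1/4\ge1/4$ proves (b). ∎

### A.3 Proof of Proposition 3.4

In family (iv), after $m$ plays of decision 2 the test statistic is

$$T_m=\sum_{t\le m}\ell_0(o_t)-\sum_{j,k}\theta_j|D_{jk}(m)|.$$

Apply (4) at the largest level with $M_j\le mP_j$. This gives $\mathbb ET_m\le mI-c'(m/\ln^2m)^{1-1/p}$ for large $m$.

One observation changes $T_m$ by $O(1)$. By the bounded differences inequality, with probability tending to one, $T_m\le\mathbb ET_m+\sqrt L\ln L$ for all $m\le2L/I$. Since $1-1/p>1/2$, it follows that $T_m<L$ for all $m\le L/I+4c(L/\ln^2L)^{1-1/p}$, provided $c$ is small. Each play costs $1/4$. ∎

## B Proof of Theorem 3.3

Fix the true instance $f$, and take $n$ large enough that $f\in\mathcal G$. Step 1 costs $O(\sqrt L)$. There are $O(\ln L)$ epochs and at most $O(L^2\ln L)$ testing rounds. UCB, if used, has conditional expected regret $O(L)$.

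Since $e^{L_i/4}\eta_i^2=e^{L_i/8}\eta_i^{-p}$ and $e^{L_0/8}\gg L$, Hoeffding's inequality and a union bound show that $f$ meets every screening criterion except with probability $1/n$. Almost surely, $f$ also passes the support check in Step 1.

### B.1 The guess is wrong

The event $\hat\pi\ne\pi^\star(f)$ has probability $e^{-\Omega(\sqrt L)}$. On this event, the testing rounds, the first screening and UCB therefore contribute $o(1)$ to the expected regret.

As long as $f\in\Lambda$, multiply the supermartingales of Lemma 4.1(a) across phases. The product is a nonnegative supermartingale that bounds the exponential of the total evidence. By Ville's inequality, the probability that the guess is wrong and epoch $i$ is completed is at most $e^{-L_i}+1/n$.

The later screenings thus cost $O\big(\sum_{i\ge1}e^{L_i/4}(e^{-L_i/2}+1/n)\big)=o(1)$. A wrong commitment has probability at most $2/n$ and costs $O(1)$ in expectation.

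### B.2 The guess is right

Now screening and commitment are free. Write $\Delta(w)=\sum_\pi w_\pi\Delta(f,\pi)$. On distributions over $\Pi\setminus\{\hat\pi\}$, this lies between two positive constants.

**The good event.** Consider the event on which all of the following hold.

- The instance $f$ meets every screening criterion.
- After Step 1, $f[\pi]\ll g[\pi]$ for all $\pi$ and all $g\in\Lambda$.
- Every subsample has at least $m'$ rounds.
- Every statistic obeys Lemma 4.1(b), and every gap estimate has error at most $\epsilon_m$.

The second item is automatic under Condition T. Under Condition P, a support that misses positive $f[\pi]$-mass misses at least $s(b_n)/b_n\ge1/\ln^2L$ of it. There are $\exp(O(\ln^pL))$ support patterns. So the item fails with probability at most $\exp(O(\ln^pL)-\sqrt L/\ln^2L)$.

For the last two items, note that $w\le K\bar w$ for all $w\in W$. Each round is kept with probability $1/K$, and the kept rounds are i.i.d. with decision law $w$. There are $L^{O(1)}$ subsamples in total, and $\epsilon_m\gg(\ln L)/\sqrt m$. Lemma 4.1(b) and Hoeffding's inequality apply conditionally on the start of each phase.

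The good event therefore has probability at least $1-L^{-3}$, and its complement contributes $o(1)$. We work on the good event from now on.

**The price of evidence.** Fix an epoch $i$ in which $\Lambda$ is nonempty after screening. Let $g\in\Lambda$, and approximate $f$ and $g$ by net points $h$ and $h'$. Both $f$ and $g$ pass the check on $\{h[\hat\pi]>h'[\hat\pi]\}$, so $D_{\rm TV}(f[\hat\pi],g[\hat\pi])\le6\eta_i$.

Put $\ell=\ln(f[\hat\pi]/g[\hat\pi])$. For $u>0$, the inequality $\min\{\ell,u\}_+\le(1+u)(1-e^{-\ell})_+$ gives

$$D_{\rm KL}(f[\hat\pi]\|g[\hat\pi])\le6(1+u)\eta_i+\mathbb E_f(\ell-u)_+.$$

Take $u=\eta_i^{-1/2}$. The last term is $O(u^{1-\alpha})$ under Condition T. It is zero under Condition P, where $\ell\le\ln(Bb_n)$. So the divergence is at most $e^{-2cL_i}$ for a constant $c\in(0,1)$.

Take a solution of $\mathcal C(f,e^{cL_i})$ that is optimal to within $1/L$, and delete its $\hat\pi$-coordinate. The resulting vector $v$ satisfies $I(v)\ge1-1/L$. By rounding, the initial grid $W$ contains some $w\ge(1-K/L)v/\|v\|_1$. Let $w^\circ$ minimize $\Delta(w)/I(w)$ over that grid, and call the minimum $\kappa_i$. Since $I$ is monotone and homogeneous,

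$$0<\kappa_i\le\mathcal C(f,e^{cL_i})+O(1/L)=O(1). \tag{5}$$

**Elimination.** Define the waste $\omega(w)=\Delta(w)-\kappa_iI(w)$, which is convex in $w$.

All estimates have error at most $\epsilon_m$, so $w^\circ$ is never deleted. If $w$ survives phase $m$, comparison with $w^\circ$ gives

$$I(w^\circ)\Delta(w)-\Delta(w^\circ)I(w)\le2\epsilon_m\big(I(w)+I(w^\circ)+\Delta(w)+\Delta(w^\circ)\big)+4\epsilon_m^2.$$

By (5), $I(w^\circ)\gtrsim1$. By the optimality of $w^\circ$, $I(w)=O(I(w^\circ))$. Also $\epsilon_m=o(1)$ uniformly in $m\ge m_0$. Dividing by $I(w^\circ)$ yields $\omega(w)=O(\epsilon_m)$.

Let phase $k$ have length $m_k=2^km_0$ and allocation $\bar w_k$. For $k\ge1$, convexity gives $\omega(\bar w_k)=O(\epsilon_{m_{k-1}})$, and hence $I(\bar w_k)\gtrsim1$. So each completed phase $k\ge1$ adds $\gtrsim m_k$ evidence, while phase $0$ loses at most $o(m_0)$. The epoch therefore ends in a phase with $m_k=O(L_i+m_0)$, without an abort.

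**Summing the regret.** A round drawn from $\bar w_k$ has conditional expected regret $\Delta(\bar w_k)$, so we may charge it that amount. Let $t_k$ count the rounds of phase $k$, omitting the last round of the epoch. Before that round the evidence is below its target. By Lemma 4.1(b),

$$\sum_kt_kI(\bar w_k)\le L_i-L_{i-1}+\sum_ka_nr(m_k).$$

Using $\Delta=\kappa_iI+\omega$, the charge for the epoch is at most

$$\kappa_i(L_i-L_{i-1})+O\Big(m_0+\sum_ka_nr(m_k)\Big).$$

For large $m$, the ratio $r(m)/\sqrt m$ is nondecreasing and $r(m)/m$ is nonincreasing. The error term is therefore $O\big(m_0+a_nr(L)\sqrt{(L_i+m_0)/L}\big)$, and its sum over epochs is $O(a_nr(L))$.

Finally, (5) and the monotonicity of $\mathcal C(f,\cdot)$ bound the sum of the main terms by

$$\mathcal C(f)L+\int_0^L\min\{1,\mathcal C(f,e^{cs})-\mathcal C(f)\}\,ds+O(1)\le\mathcal C(f)L+\frac{\Gamma_f(n)}{c}+O(1).$$

Together with B.1, this proves the theorem. ∎

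## C Proof of Lemma 4.1

**Validity.** Let $g\in\Lambda$, and choose $h'$ with $g+\beta\in Q_{h'}$. Differentiate $\int\tilde h\ln\bar g$ at its maximizer in the direction of $g+\beta$. This gives $\int\tilde h\,(g+\beta)/\bar g_{h,h'}\le1$, so $\mathbb E_ge^{\phi_{h,h'}}\le1$ for every $h$. The process $|\mathcal H|^{-1}\sum_h\exp\sum_{s\le t}\phi_{h,h'}(z_s)$ is the supermartingale required in (a).

For (b), we bound the means of the functions $\phi_{h,h'}$ and then their fluctuations.

**Preliminary bounds.** Let $\gamma$ bound $|\ln\frac{g+\beta}{g'+\beta}|$ over $g,g'\in\mathcal G$ with $d(g,g')\le2\delta$. Put $\zeta=\sup_{g\in\Lambda}\mathbb E_f\ln(1+\beta/g)$.

Under Condition P, the map $g\mapsto\ln(g+\beta)$ is Lipschitz on $\mathcal G$ in the sup norm, with constant $\lambda=b_n\ln(1+B/\beta)=O(\ln^2L)$. Indeed, two density values are both zero, both at least $1/b_n$, or at least $1/b_n$ apart. So we may take $\gamma=2\lambda\delta$. Absolute continuity gives $\zeta\le b_n\beta$.

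Under Condition T, we may take $\gamma=2\beta$. Since $\nu$ has mass one, every $g\in\mathcal F$ satisfies

$$\Pr_f(g<e^{-v})\le e^{-v/2}+A_f(v/2)^{-\alpha}=O(v^{-\alpha}). \tag{6}$$

The function $\ln(1+\beta/g)$ is at most $\sqrt\beta$ where $g\ge\sqrt\beta$, and at most $1+\ln(1/g)$ elsewhere. Integrating (6) gives $\zeta=O(u^{1-\alpha})$.

In both cases $\gamma\le1$ for large $n$.

**Means.** We claim that

$$\Big|\max_h\min_{h'}\mathbb E_f\phi_{h,h'}-I(w)\Big|=O(\gamma^2+\beta+\zeta). \tag{7}$$

For the lower bound, take $h$ within $\delta$ of $f$. Then $|f-\tilde h|\le2\gamma\tilde h+B\beta$ and $\tilde h\ge\beta/2$. Hence
$$D_{\rm KL}(f\|\tilde h)\le\int\frac{(f-\tilde h)^2}{\tilde h}=O(\gamma^2+\beta).$$
For a convex combination $\bar g=\sum_i\xi_i(g_i+\beta)$ within one cell, Hoeffding's lemma gives $\ln\bar g\le\sum_i\xi_i\ln(g_i+\beta)+\gamma^2/8$ pointwise. Thus $\mathbb E_f\ln(f/\bar g)\ge I(w)-\zeta-\gamma^2/8$. This extends to the closed hull by continuity. Subtracting $D_{\rm KL}(f\|\tilde h)$ proves the lower bound.

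For the upper bound, take any $h$ and any $g\in\Lambda$, and choose $h'$ within $\delta$ of $g$. The function $\ln\frac{\bar g_{h,h'}}{g+\beta}$ is bounded by $\gamma$ in absolute value and has nonnegative mean under $\tilde h$. With $x=\|f-\tilde h\|_1$, Pinsker's inequality gives

$$\mathbb E_f\phi_{h,h'}\le D_{\rm KL}(f\|g)-x^2/2+\gamma x\le D_{\rm KL}(f\|g)+\gamma^2/2.$$

Taking the infimum over $g$ proves (7).

**Fluctuations.** Put $\tau=\ln^2L$. Consider at most $e^V$ functions that are bounded by $M$ and have second moments at most $v$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-2\tau}$, all their centered partial sums up to time $m$ are

$$O\big(\sqrt{mv(V+\tau)}+M(V+\tau)\big). \tag{8}$$

We will use (8) for $O(\ln L)$ families, so the total failure probability is at most $e^{-\tau}$.

Up to an additive constant, $\phi_{h,h'}$ equals $\ln(h+\beta)-\ln(h'+\beta)$ plus a residual bounded by $\gamma$. There are at most $|\mathcal H|^2$ residuals.

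We treat $\ln(h+\beta)$ by chaining. Given scales $(\delta_k,\beta_k)_{0\le k\le J}$ that end at $(\delta,\beta)$, let $h_k$ approximate $h$ in a smallest $\delta_k$-net of $\mathcal G$, with $h_J=h$. Put $\psi_k=\ln(h_k+\beta_k)$ and $\psi_{-1}=0$. The increments $\psi_k-\psi_{k-1}$ sum to $\ln(h+\beta)$. At level $k$ they form a family with $V\le2H(\delta_k/2)$.

*Condition P.* Take $\delta_k=2^{-k}$ and $\beta_k=\beta$. The increments are $O(\lambda2^{-k})$, and $V=O(2^{kp})$. Since $p\ge2$ and $V+\tau=O(m)$, each level contributes

$$O\big(\lambda\sqrt{\tau m}\,\delta^{1-p/2}\big)=O\big(m^{p/(p+2)}\ln^3L\big).$$

The residuals and the penalty $\ln|\mathcal H|$ obey the same bound. The bias (7), multiplied by $m$, is $O(m\delta^2\ln^4L)$. The total error is $O(r(m)\ln^4L)$.

*Condition T.* Take $\beta_k=e^{-2^k}$ and $\delta_k=\beta_k^2$. Then $\psi_0$ is bounded, and for $k\ge1$,

$$|\psi_k-\psi_{k-1}|\le2\beta_{k-1}+\ln\frac{h+\beta_{k-1}}{h+\beta_k}.$$

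The right side is always $O(2^k)$. It is at most $3\sqrt{\beta_{k-1}}$ where $h\ge\sqrt{\beta_{k-1}}$. By (6), its second moment is $O(2^{k(2-\alpha)})$.

Put $V_k=H(\delta_k/2)+\tau$. The residuals and the penalty are dominated by the level-$J$ term of (8). So the total error is

$$O\Big(mu^{1-\alpha}+\sum_{k\le J}\Big[\sqrt{m2^{k(2-\alpha)}V_k}+2^kV_k\Big]\Big).$$

In the first row, $V_k=O(\tau2^{kq})$ and $m\asymp u^{q+\alpha}$. The error is $O\big((\sqrt m+u^{q+1})\ln^3L\big)=O(r(m)\ln^3L)$.

In the second row, $V_k=O(m^{1/4})$ and $u\asymp\ln m$. The sum is at most $m^{5/8+o(1)}$, and the first term is $O(r(m))$. Its constant depends on $f$ only through $A_f$.

In every case the error is at most $a_nr(m)$ for large $n$. ∎

## D Proof of Lemma 2.1

Let $\ell=\ln(f[\pi]/g[\pi])$, and take expectations under $f[\pi]$. Put $\chi(x)=e^{-x}-1+x\ge0$. By the definition of the Rényi divergence,

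$$e^{-\lambda D_{1-\lambda}}=\mathbb Ee^{-\lambda\ell}=1-\lambda D_{\rm KL}+\mathbb E\chi(\lambda\ell). \tag{9}$$

Assume Condition 1, and take $a$ above all KL divergences from $f$. For small $\lambda$, we get $D_{1-\lambda}\ge D_{\rm KL}-O(\lambda^{1/c_1})$. Then (9) gives $\mathbb E\chi(\lambda\ell)=O(\lambda^{1+1/c_1}+\lambda^2)$. Since $\chi(x)\ge1/e$ for $x\ge1$, Markov's inequality with $\lambda=1/u$ gives T($1+1/c_1$).

Conversely, (9) implies $D_{1-\lambda}\ge D_{\rm KL}-\mathbb E\chi(\lambda\ell)/\lambda$. Let $\lambda\le1/2$.

- On $\{\ell<0\}$ we have $\chi(\lambda\ell)=O(\lambda^2e^{-\ell})$, which has mean $O(\lambda^2)$.
- On $\{\ell\ge0\}$ we have $\chi(\lambda\ell)\le\min\{\lambda\ell,\lambda^2\ell^2\}$. This has mean $O(\lambda^\alpha)$ under T($\alpha$) with $\alpha<2$, and $O(\lambda^2)$ under a second-moment bound.

Hence $D_{\rm KL}-D_{1-\lambda}$ is $O(\lambda^{\alpha-1})$ or $O(\lambda)$ respectively, uniformly in $g$ and $\pi$. This is Condition 1 with the stated exponent. ∎
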